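# On Counting Harmonic Context-free Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A context-free grammar is *harmonic* if all contexts in which a given nonterminal can be derived yield the same derivative of the language. These grammars come from grammatical inference, and they may be infinitely ambiguous. We ask whether their strings can nevertheless be counted algebraically, like those of an unambiguous grammar.

We prove that the ambiguity can always be cancelled. Over every field, each harmonic language has a weighted context-free grammar that gives total weight 1 to its strings and 0 to all other strings. The generating function of the language is algebraic and can be computed from any harmonic grammar for it.

## 1 Introduction

We study the number of strings of each length in languages whose nonterminals are described by derivatives.

Yokomori [14] calls a grammar *c-deterministic* if the language of each nonterminal equals the derivative of the whole language by one of its contexts. He treats two special cases, suffix-free simple deterministic grammars and the harmonic linear grammars of Tanatsugu [11]. Shirakawa and Yokomori [10] require the equality for every context, and learn the resulting class in polynomial time from membership and equivalence queries. The last three classes all consist of harmonic grammars.

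Despite its name, c-determinism does not make derivations unique. This matters for counting. An unambiguous context-free language has an algebraic generating function, by the theorem of Chomsky and Schützenberger [2]. An ambiguous one may have a transcendental generating function [5], or a $\#P_1$-complete counting function [1]. It does not seem to have been asked on which side the harmonic languages lie.

We show that the Chomsky–Schützenberger theorem holds for all harmonic grammars, even in noncommuting variables (Theorem 6), and we give an algorithm that computes the generating function (Theorem 8). Neither linearity nor any normal form is assumed. For the one-context condition of [14], the theorem fails (Proposition 13).

## 2 Preliminaries

We follow the notation of [14]. The empty string is $\lambda$, and $lg(w)$ is the length of $w$. For $L\subseteq\Sigma^*$, the language $x\backslash L/z=\{y\mid xyz\in L\}$ is a *derivative* of $L$.

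Let $G=(N,\Sigma,P,S)$ be a context-free grammar (CFG), with rules of any form. For $\alpha\in(N\cup\Sigma)^*$, let $L(\alpha)$ be the set of terminal strings derivable from $\alpha$. A pair $(x,z)$ of terminal strings is a *context of* $A\in N$ if $S\Rightarrow^* xAz$. Derivations need not be left-most.

Writing $L=L(G)$, we say that $G$ is

- *harmonic* if $x\backslash L/z=x'\backslash L/z'$ whenever $(x,z)$ and $(x',z')$ are contexts of the same nonterminal;
- *c-deterministic* if $L(A)=x\backslash L/z$ for every $A$ and every context $(x,z)$ of $A$, as in [10];
- *weakly c-deterministic* if every $A$ has some context $(x,z)$ with $L(A)=x\backslash L/z$, as in [14].

The same terms apply to the context-free languages (CFLs) that these grammars generate. The *generating function* of $L$ is $\overline L(\xi)=\sum_{w\in L}\xi^{lg(w)}$.

### 2.1 An Example

Consider the infinitely ambiguous grammar

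$$S\to SS\mid aSb\mid bSa\mid\lambda .$$

Let $M_k$ be the set of strings in which the number of $b$'s minus the number of $a$'s is $k$. The grammar generates $M_0$. It is harmonic, since every context of $S$ has derivative $M_0$.

Identify a language with the formal sum of its strings. Sorting strings by their first letter gives the infinite system

$$M_0=1+aM_1+bM_{-1},\qquad M_k=aM_{k+1}+bM_{k-1}\quad(k\ne0).$$

For $k\ge1$, cut each string of $M_k$ after its longest prefix in $M_{k-1}$. This gives $M_k=M_{k-1}Q$, where the language $Q$ does not depend on $k$. The case $k=1$ yields $Q=M_0^{-1}M_1$. Hence, using also the symmetry between $a$ and $b$,

$$M_2=M_1M_0^{-1}M_1,\qquad M_{-2}=M_{-1}M_0^{-1}M_{-1}.$$

The equations for $M_{-1},M_0,M_1$ now form a closed finite system, from which $\overline{M_0}=(1-4\xi^2)^{-1/2}$.

*Notes.*

(1) We never needed a grammar for $Q$. It was enough that one unknown series occurred linearly in all the equations, so that it could be eliminated. The general proof follows this plan.

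(2) Counting nonterminal by nonterminal cannot work in general. Every grammar for $\Sigma^*$ is harmonic, so a nonterminal of a harmonic grammar can generate an arbitrary CFL.

### 2.2 Harmonic CFGs

From here through Section 3.4, $G$ is a harmonic CFG and $L=L(G)$.

**Lemma 1** *One can compute a number $K$ with the following property. For every context $(p,q)$ of a nonterminal $A$, there is a context $(x,z)$ of $A$ with $lg(x)\le lg(p)$, $lg(z)\le lg(q)$ and $lg(xz)\le K$.*

*Proof.* Let $\#$ be a new letter. The language $\{p\#q\mid (p,q)\text{ is a context of }A\}$ is effectively context-free: add the rule $A\to\#$ and intersect with $\Sigma^*\#\Sigma^*$. Let $K$ be a common pumping constant for these finitely many languages.

If $lg(pq)>K$, pumping down deletes some letters of $p\#q$ and leaves a string of the same language. That string still contains $\#$. So neither side has grown, and the total length has fallen. Repeat until it is at most $K$. □

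The next lemma describes all ways of cutting a string of $L$ in two.

**Lemma 2** *One can compute finite lists $(C_i,D_i,x_i,z_i)$, $i=1,2,\dots$, and $(U_j,V_j)$, $j=1,2,\dots$, where $C_i,D_i,U_j,V_j$ are CFLs and $x_i,z_i$ are strings, such that:*

*(a) for all $p\in C_i$ and $q\in D_i$, we have $p\backslash L/q=x_i\backslash L/z_i$ and*
$$lg(x_i)\le lg(p),\qquad lg(z_i)\le lg(q),\qquad lg(x_iz_i)\le K<lg(pq);$$

*(b) $U_jV_j\subseteq L$ for all $j$;*

*(c) if $uv\in L$, then $(u,v)\in C_i\Sigma^*\times\Sigma^*D_i$ for some $i$, or $(u,v)\in U_j\times V_j$ for some $j$.*

*Proof.* Call a context $(x,z)$ *short* if $lg(xz)\le K$. For every nonterminal $A$ and every short context $(x,z)$ of $A$, do the following.

For each way of writing a rule as $A\to\alpha\beta$, with $\alpha$ and $\beta$ possibly empty, put $(xL(\alpha),L(\beta)z)$ in the second list. This ensures (b).

For each way of writing a rule as $A\to\alpha B\beta$ with $B\in N$, all pairs $(p,q)\in xL(\alpha)\times L(\beta)z$ are contexts of $B$. Partition this product according to the two numbers $\min(lg(p),K+1)$ and $\min(lg(q),K+1)$. Each part is a product $C\times D$ of CFLs, and either all or none of its pairs are short.

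For each nonempty part with no short pair, apply Lemma 1 to a shortest $p\in C$ and a shortest $q\in D$. Put $C$, $D$ and the resulting context of $B$ in the first list. The inequalities in (a) hold by construction. The equality holds because $G$ is harmonic.

For (c), fix a derivation tree of $uv$. Call a nonterminal node *covering* if its context $(p,q)$ in the tree consists of a prefix $p$ of $u$ and a suffix $q$ of $v$. The root is covering and has a short context. Take a deepest node with these two properties. Let $(x,z)$ be its context and $A\to\gamma$ its rule.

If this node has a covering child, the context of the child is not short, so it lies in some $C_i\times D_i$. Otherwise the border between $u$ and $v$ is not strictly inside the yield of any child. Then $\gamma=\alpha\beta$ with $u\in xL(\alpha)$ and $v\in L(\beta)z$. □

## 3 Counting Harmonic CFLs

### 3.1 Power Series

Fix a field $\mathbb F$. A *series* is a formal sum $f=\sum_{w\in\Sigma^*}f(w)\,w$ with coefficients in $\mathbb F$, where letters do not commute. A language is identified with the series that has coefficient 1 on its strings and 0 elsewhere. A series $f$ is invertible exactly when $f(\lambda)\neq0$.

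Define $u\backslash f$ by $(u\backslash f)(w)=f(uw)$. For $a\in\Sigma$ we have

$$f=f(\lambda)+\sum_{a\in\Sigma}a\,(a\backslash f),\tag{1}$$

$$a\backslash(fg)=(a\backslash f)\,g+f(\lambda)\,(a\backslash g),\qquad a\backslash (f^{-1})=-f(\lambda)^{-1}(a\backslash f)\,f^{-1}.\tag{2}$$

Moreover,

$$w\backslash(fg)=(w\backslash f)\,g\quad\text{if $f$ vanishes on all proper prefixes of $w$.}\tag{3}$$

A series is *algebraic* if it belongs to a finite list $y_1,\dots,y_r$ satisfying

$$y_i=y_i(\lambda)+\sum_{a\in\Sigma}a\;p_{i,a}(y_1,\dots,y_r)\tag{4}$$

for some noncommutative polynomials $p_{i,a}$ over $\mathbb F$. This is the Greibach form of the usual definition ([9], [13]). Such a system is a weighted CFG with nonterminals $y_i$, and $y_i(w)$ is the total weight of the derivation trees of $w$ from $y_i$.

For a set $Y$ of series, let $\mathrm{Rat}(Y)$ be the set of values of *rational expressions* over $Y$. These are built from scalars, letters and members of $Y$ by sums, products, and inverses of series with nonzero constant term.

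**Lemma 3** *If $Y$ is finite and $\mathrm{Rat}(Y)$ is closed under $f\mapsto a\backslash f$ for all $a\in\Sigma$, then every member of $\mathrm{Rat}(Y)$ is algebraic.*

*Proof.* Let $f\in\mathrm{Rat}(Y)$. Choose expressions over $Y$ for $f$ and for all $a\backslash y$ with $a\in\Sigma$, $y\in Y$. Let $y_1,\dots,y_r$ list the letters, the members of $Y$, and the values of all subexpressions of the chosen expressions. Let $\mathcal C$ be the set of polynomials in $y_1,\dots,y_r$.

We have $a\backslash y\in\mathcal C$ when $y$ is a scalar, a letter or a member of $Y$. By (2) and induction on subexpressions, $a\backslash y_i\in\mathcal C$ for every $i$. Now (1) gives a system (4). □

### 3.2 Producing Equations

A *state* is a pair of strings $s=(u,z)$ with $lg(z)\le K$. Its *level* is $lg(u)$, so there are finitely many states of each level. Put

$$f_s=u\backslash L/z,\qquad c_s=f_s(\lambda),\qquad sa=(ua,z).$$

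Then $a\backslash f_s=f_{sa}$, and $L=f_{s_0}$ for $s_0=(\lambda,\lambda)$.

**Lemma 4** *There are finitely many languages $Q_1,\dots,Q_t\subseteq\Sigma^+$ such that every state $s$ satisfies an equation*

$$f_s=c_s+\sum_{j=1}^t g_{s,j}\,Q_j,\tag{5}$$

*where each $g_{s,j}$ is $0$, $1$, or $f_{s'}$ for a state $s'$ of level at most that of $s$. The number $t$ is computable from $G$, and the equation is computable from $G$ and $s$.*

*Proof.* Let $s=(u,z)$. Suppose first that $u=pu'$ and $z=z'q$ with $p\in C_i$ and $q\in D_i$ for some $i$. By Lemma 2(a), $s'=(x_iu',z'z_i)$ is a state with $f_{s'}=f_s$. Its level is no greater than that of $s$, and its total length is smaller. We use the equation of $s'$ for $s$. This step can be repeated only finitely often, so we may assume that it does not apply to $s$.

Put
$$I=\{i\mid u\in C_i\Sigma^*\},\qquad J=\{j\mid u\in U_j\},$$
and call $\tau=(I,J,z)$ the *type* of $s$. There are finitely many types.

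For $i\in I$, let $W_i=\{w\mid wz\in D_i\}$, and let $W=\bigcup_{i\in I}W_i$. By our assumption, no suffix of $z$ lies in $D_i$ for $i\in I$. Hence $\lambda\notin W$, and for $i\in I$,
$$vz\in\Sigma^*D_i\iff v\in\Sigma^*W_i .$$

Define the following subsets of $\Sigma^+$. They depend only on $\tau$.

- For $i\in I$, $Q_{\tau,i}$ consists of those $w\in W$ that have no proper suffix in $W$ and for which $i$ is the least index in $I$ with $w\in W_i$.
- $Q_{\tau,0}$ consists of those nonempty $v\notin\Sigma^*W$ for which $vz\in V_j$ for some $j\in J$.

For each $i\in I$, fix a factorization $u=p_iu_i$ with $p_i\in C_i$.

A string $v\in\Sigma^*W$ has exactly one factorization $v=v'w$ with $w\in\bigcup_{i\in I}Q_{\tau,i}$, namely the one in which $w$ is its shortest suffix in $W$. Let $i$ be the unique index in $I$ with $w\in Q_{\tau,i}$. Since $uvz=p_i(u_iv')(wz)$ and $wz\in D_i$, Lemma 2(a) gives
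$$uvz\in L\iff x_iu_iv'z_i\in L.$$

For a nonempty $v\notin\Sigma^*W$, apply Lemma 2(b) and (c) to the pair $(u,vz)$. They show that $uvz\in L$ exactly when $v\in Q_{\tau,0}$. Therefore

$$f_s=c_s+Q_{\tau,0}+\sum_{i\in I}f_{(x_iu_i,\,z_i)}\,Q_{\tau,i}.$$

Each $(x_iu_i,z_i)$ is a state of level at most $lg(u)$. Numbering the pairs $(\tau,i)$ from $1$ to $t$ gives (5). All choices above can be made by membership tests in known CFLs. □

We do not know that the languages $Q_j$ are context-free or algebraic. They will serve only as unknowns.

### 3.3 Eliminating Unknowns

Let $\mathcal B=\mathrm{Rat}(\{f_s\mid s\text{ is a state}\})$. By (2), this ring is closed under $f\mapsto a\backslash f$. The equations (5) form an infinite linear system over $\mathcal B$ in finitely many unknowns.

A *parametrization* consists of a set $\Phi\subseteq\{1,\dots,t\}$ of *free indices* and series $h_j,h_{j,l}\in\mathcal B$ such that

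$$Q_j=h_j+\sum_{l\in\Phi}h_{j,l}\,Q_l\qquad(1\le j\le t).\tag{6}$$

Comparing constant terms shows that $h_j(\lambda)=0$. In the *trivial* parametrization, all indices are free and (6) reads $Q_j=Q_j$.

Substituting (6) into (5) gives

$$\sum_{l\in\Phi}r_{s,l}\,Q_l=r_{s,0},\tag{7}$$

where the series
$$r_{s,l}=\sum_j g_{s,j}h_{j,l},\qquad r_{s,0}=f_s-c_s-\sum_j g_{s,j}h_j$$
belong to $\mathcal B$. The parametrization is *complete* if $r_{s,l}=0$ for all states $s$ and all $l\in\Phi$. In that case (7) also gives $r_{s,0}=0$ for all $s$.

**Lemma 5** *If a parametrization is not complete, there is another with one free index fewer. For $\mathbb F=\mathbb Q$ it can be computed, with members of $\mathcal B$ represented by rational expressions in the $f_s$.*

*Proof.* Choose $s$ such that some $r_{s,l}$ with $l\in\Phi$ is nonzero. Let $w$ be a shortest string such that $r_{s,m}(w)\ne0$ for some $m\in\Phi$. By (3) and (7),
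$$\sum_{l\in\Phi}(w\backslash r_{s,l})\,Q_l=w\backslash r_{s,0}.$$
The series $w\backslash r_{s,m}$ has nonzero constant term, so

$$Q_m=(w\backslash r_{s,m})^{-1}\Big(w\backslash r_{s,0}-\sum_{l\in\Phi-\{m\}}(w\backslash r_{s,l})\,Q_l\Big).$$

All coefficients here lie in $\mathcal B$. Substituting into the right side of (6) removes $m$ from $\Phi$.

Over $\mathbb Q$, each coefficient of a rational expression in the $f_s$ is computable. Hence $s$, $w$ and $m$ are found by exhaustive search, and the new expressions are obtained from (2). □

**Theorem 6** *Over every field, every harmonic language is an algebraic series in noncommuting variables.*

*Proof.* A parametrization without free indices is complete. So at most $t$ applications of Lemma 5 lead from the trivial parametrization to a complete one. For this one, $r_{s,0}=0$ says that

$$f_s=c_s+\sum_{j=1}^t g_{s,j}\,h_j\qquad\text{for every state }s.$$

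Fix $n$, and let $F$ be the row vector of the $f_s$ of level at most $n$. The equations for these states involve no state of higher level. They therefore have the form $F=e+FM$, where the entries of $e$ lie in $\mathrm{Rat}(h_1,\dots,h_t)$ and the entries of the square matrix $M$ are sums of $h_j$'s.

No entry of $M$ has a nonzero constant term. So Gaussian elimination solves the system using only pivots with constant term 1, and the entries of $F$ lie in $\mathrm{Rat}(h_1,\dots,h_t)$.

Since $n$ was arbitrary and each $h_j$ lies in $\mathcal B$, we obtain $\mathcal B=\mathrm{Rat}(h_1,\dots,h_t)$. Lemma 3 now applies to $L\in\mathcal B$. □

### 3.4 Counting Algorithm

The proof above gives no test for completeness. For computing the generating function, a weaker condition suffices, and that condition is decidable.

Let $\mathbb F=\mathbb Q$. Write $f\mapsto\overline f$ for the ring homomorphism that sends every letter to $\xi$.

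Given a parametrization, let $n\geq 0$ bound the levels of the states in its expressions. Introduce commuting variables $X_s$ for the states of level at most $n+1$, and $Z_l$ for $l\in\Phi$. The *base point* is given by $\xi=0$, $Z_l=0$, $X_s=c_s$.

In the expressions for $h_j$, $h_{j,l}$ and $g_{s,j}$, replace every letter by $\xi$ and every $f_{s'}$ by $X_{s'}$. This gives rational functions $H_j$, $H_{j,l}$ and $G_{s,j}$. They are defined at the base point, where their values are the constant terms of the original series. Consider the finite system

$$
\begin{aligned}
X_s&=c_s+\xi\sum_{a\in\Sigma}X_{sa} &&(s\text{ of level at most }n),\\
X_s&=c_s+\sum_{j=1}^tG_{s,j}\Big(H_j+\sum_{l\in\Phi}H_{j,l}Z_l\Big)&&(s\text{ of level }n+1).
\end{aligned}\tag{8}
$$

The base point is a solution. At this point, consider the Jacobian matrix of the right side with respect to $X$.

- Its rows of level at most $n$ vanish, because of the factor $\xi$.
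- Its columns of level $n+1$ vanish as well. In the second line these variables occur only in the $G_{s,j}$, and the parenthesized factors are zero at the base point.

So the Jacobian matrix has square zero. By the implicit function theorem, the real solutions near the base point form the graph of an analytic function $X(\xi,Z)$. By the formal version of that theorem, its Taylor series is the only power series solution with constant terms $c_s$. This uniqueness persists when the $Z_l$ are replaced by power series in $\xi$ with zero constant term.

Call the parametrization *stable* if $X_{s_0}(\xi,Z)$ does not depend on $Z$.

**Lemma 7** *Stability is decidable. Every complete parametrization is stable. For every stable parametrization, $\overline L(\xi)=X_{s_0}(\xi,0)$.*

*Proof.* Stability says that, for some $\varepsilon>0$, any two real solutions of (8) that lie within $\varepsilon$ of the base point and have the same $\xi$ also have the same $X_{s_0}$. After clearing denominators, this is a first-order sentence about the ordered field of real numbers. Such sentences are decidable by Tarski's theorem [12].

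Suppose the parametrization is complete. By (1) and the identities $r_{s,l}=r_{s,0}=0$, the series $X_s=\overline{f_s}(\xi)$ solve (8) with the $Z_l$ left as variables. By uniqueness, $X(\xi,Z)$ does not depend on $Z$.

For an arbitrary parametrization, (1), (5) and (6) show that $X_s=\overline{f_s}$, $Z_l=\overline{Q_l}$ is a solution of (8). By uniqueness,
$$\overline L(\xi)=X_{s_0}\big(\xi,(\overline{Q_l}(\xi))_{l\in\Phi}\big).$$
If the parametrization is stable, the right side equals $X_{s_0}(\xi,0)$. □

**[Algorithm C]**

**Input:** a harmonic CFG $G$.
**Output:** a finite system of equations defining $\overline{L(G)}$.

**Procedure:**

> compute the lists of Lemma 2;
> start with the trivial parametrization;
> **while** the parametrization is not stable **do**
> &emsp;remove one free index by Lemma 5;
> output system (8) with $Z=0$, together with its base point.

**Theorem 8** *Algorithm C halts on every harmonic CFG $G$. From its output one can compute a first-order formula over the reals that defines $\overline{L(G)}$ near $0$, and a nonzero polynomial $\pi\in\mathbb Z[\xi,y]$ with $\pi\big(\xi,\overline{L(G)}(\xi)\big)=0$.*

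*Proof.* By Lemma 7, an unstable parametrization is not complete, so the search in Lemma 5 succeeds. The loop runs at most $t$ times. At its end, $\overline L(\xi)=X_{s_0}(\xi,0)$.

Search for rationals $\varepsilon,\eta>0$ such that, for each $|\xi|<\eta$, the output system has exactly one solution $X$ within $\varepsilon$ of $(c_s)$. Such numbers exist by the implicit function theorem, and the condition is decidable. The $s_0$-coordinate of this solution is a first-order definable function that agrees with $\overline L$ near $0$.

Quantifier elimination [12] describes the graph of this function by sign conditions on finitely many nonzero integer polynomials. The graph has empty interior, so at each of its points one of these polynomials vanishes. Take their product as $\pi$. □

### 3.5 Implications

**Corollary 9** *Theorems 6 and 8 hold for c-deterministic CFGs.*

*Proof.* Every context of a nonterminal $A$ has derivative $L(A)$, so the grammar is harmonic. □

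In particular, a CFL with a transcendental generating function, such as those in [5], is not harmonic and lies outside the learnable class of [10].

**Corollary 10** *Let $L$ be a fixed harmonic language. Given $n$ and a string $u$ with $lg(u)\le n$, the number of strings in $L$ of length $n$ with prefix $u$ is computable in time polynomial in $n$. If $L$ has strings of length $n$, one can be drawn exactly uniformly in expected polynomial time.*

*Proof.* Fix a system (4) for $L$ over $\mathbb Q$. Replace each letter by its transition matrix in the acyclic automaton with $n+1$ states that accepts $u\Sigma^{n-lg(u)}$. Starting from the constant terms, iterate (4) $n$ times. The required number is the entry of the matrix of $L$ indexed by the initial and final states.

Every entry computed is a sum of at most $2^{O(n)}$ products of $O(n)$ rational weights from a fixed finite set. It therefore has $O(n)$ bits. To sample, choose the letters one at a time with probabilities proportional to these counts. □

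**Lemma 11** *Harmonic languages are effectively closed under intersection with regular sets.*

*Proof.* Let $R=\mu^{-1}(T)$, where $\mu$ is a homomorphism from $\Sigma^*$ to a finite monoid. Use nonterminals $[l,A,m,r]$, where $l,m,r$ are monoid elements, and a new start symbol $S'$ with rules $S'\to[1,S,m,1]$ for $m\in T$.

Take each rule $A\to Y_1\cdots Y_k$ and each factorization $m=m_1\cdots m_k$ in which $m_i=\mu(Y_i)$ whenever $Y_i$ is a terminal. Give $[l,A,m,r]$ the rule obtained by replacing each nonterminal $Y_i$ by
$$[\,lm_1\cdots m_{i-1},\;Y_i,\;m_i,\;m_{i+1}\cdots m_kr\,].$$

The new grammar generates $L\cap R$. A context $(x,z)$ of $[l,A,m,r]$ is a context of $A$ with $\mu(x)=l$ and $\mu(z)=r$. So both $x\backslash L/z$ and $x\backslash R/z$ are determined by the nonterminal, and hence so is their intersection. The only context of $S'$ is $(\lambda,\lambda)$. □

**Corollary 12** *Given harmonic CFGs $G,G'$ and a regular set $R$, one can decide:*

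*(a) whether $L(G)$ and $L(G')$ have equally many strings of every length;*

*(b) whether $L(G)=L(G')$, provided one language is known to contain the other;*

*(c) whether $R\subseteq L(G)$, and whether $R=L(G)$.*

*Proof.* By Theorem 8, equality of two generating functions near $0$ is a first-order sentence over the reals. This gives (a), and (b) follows.

The right-linear grammar of a deterministic automaton for $R$ is harmonic. So (b) and Lemma 11 decide whether $L(G)\cap R=R$. The inclusion $L(G)\subseteq R$ is decidable for every CFG. □

These results depend on the requirement that *all* contexts of a nonterminal agree.

**Proposition 13** *Some weakly c-deterministic language has a transcendental generating function. It is undecidable whether the language of a given weakly c-deterministic CFG contains a given regular set.*

*Proof.* Take any CFG over $\Sigma$ with nonterminals $A_1,\dots,A_n$, and let $L_0=L(A_1)$. Add new letters $d_0,\dots,d_n$, a new start symbol $S$, and the rules
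$$S\to d_0S\mid d_1A_1\mid\cdots\mid d_nA_n .$$
Call the resulting language $L_1$. Adding one more letter $d$ and the rule $S\to dA_1$ gives a language $L_2$. Both grammars are weakly c-deterministic, with the context $(d_0,\lambda)$ for $S$ and $(d_i,\lambda)$ for $A_i$.

We have
$$\overline{L_2}-\overline{L_1}=\frac{\xi}{1-\xi}\,\overline{L_0}.$$
By [5], we can choose $L_0$ with $\overline{L_0}$ transcendental. Then $\overline{L_1}$ or $\overline{L_2}$ is transcendental.

Finally, $d_1\Sigma^*\subseteq L_1$ holds exactly when $L_0=\Sigma^*$, which is undecidable for CFGs. □

## 4 Discussions

We have shown that harmonicity, a condition introduced for learning, also forces a language to be an algebraic series, however ambiguous its grammar is.

The closest earlier result is the theorem of [2] for unambiguous grammars. Its proof reads the rules as equations, which is not possible here by Note (2) in Section 2.1. One special case of Theorem 6 was known for another reason. Every CFG without useless symbols that generates the word problem of a group is harmonic, and Muller and Schupp [8] showed, through the structure theory of groups, that such languages are deterministic. Harmonic languages need not be deterministic, as the palindromes show.

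Several of the tools are borrowed.

- The pivot step of Lemma 5 is that of Cohn's inverse weak algorithm for power series [4].
- The description of algebraic series through derivatives, used in Lemma 3, is standard; see [13].
- The model for the whole argument is the theorem that a series is rational when its left derivatives span a space of finite dimension [6].
- Comparing generating functions by real algebra is the classical method for unambiguous grammars ([9], [3]).

The new steps are the linear system (5), whose finitely many unknowns need no description of their own, and the stability test, which avoids deciding when their elimination is finished.

Some questions remain open. We do not know whether a harmonic language can be inherently ambiguous. Theorem 6 shows that a proof of this cannot come from transcendence, even in noncommuting variables. We have no complexity bound for Algorithm C, and we do not claim that the weighted grammar of Theorem 6 is computable from $G$. Finally, Kanazawa and Kappé [7] decide equivalence for the dual class, in which all *strings* of a nonterminal are interchangeable. For harmonic grammars, Corollary 12 decides equivalence only under a promised inclusion or against a regular set.
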